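# Short-Range Minimal Networks on Uniform Point Sets Attain Order-Optimal Bearing Rigidity in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how rigid a bearing network can be when its nodes are given, its sensing range is limited, and none of its edges is redundant. Rigidity is measured by the smallest nontrivial eigenvalue $\lambda$ of the bearing Laplacian. Fix $d\ge2$, and draw $n$ nodes independently from a density on $[0,1]^d$ that is bounded above and away from zero. We prove that the following holds with high probability for every range $R$ between a constant multiple of the connectivity radius $(\log n/n)^{1/d}$ and $1$. The nodes carry a bounded-degree network with exactly $\lceil (dn-d-1)/(d-1)\rceil$ edges, all of length at most $R$, such that $\lambda\ge cR^2$. No bearing rigid network has fewer edges, and no network of range $R$ has a value of $\lambda$ per edge that is larger by more than a constant factor. In the plane, the graph is Laman. The result follows from a deterministic theorem that assumes only bounds on the number of nodes in each cell of a grid.

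## I. Introduction

A network is bearing rigid when the directions of its edges fix its nodes up to translation and scaling. For localization and formation control, one also needs to know how firmly the nodes are fixed. This is measured by the smallest nontrivial eigenvalue $\lambda$ of the bearing Laplacian [2], which governs the convergence of linear protocols and their sensitivity to measurement errors.

Zhao, Sun, Zelazo, Trinh, and Ahn [1] proved that Laman graphs are generically bearing rigid in every dimension. They asked how few edges suffice, and how edges should be chosen to make a network as rigid as possible. The first question is answered in [4]; see also Whiteley's characterization of generic rigidity for directions [3]. The minimum is
$$
f_d(n)=\left\lceil\frac{dn-d-1}{d-1}\right\rceil=n-1+\left\lceil\frac{n-2}{d-1}\right\rceil .
$$
These results do not estimate $\lambda$. The two goals appear to compete, because a minimal network has no redundant edges with which to correct errors as they accumulate over many short hops.

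Edge selection for planar bearing formations has been treated by optimization in [5]. For distance constraints, the corresponding eigenvalue was studied by Zhu and Hu [6] and by Jordán and Tanigawa [7]. In the plane it equals $\lambda$. The closest earlier work is that of Lew, Nevo, Peled, and Raz [8], who constructed $(2d+1)$-regular graphs whose distance rigidity eigenvalue stays bounded away from zero. They obtained the same property for generalized stars, which are minimally rigid but have unbounded degree. In both results the positions are chosen freely and edge lengths are unrestricted. Spectral sparsification [9] can keep both positions and range fixed, but it uses weights and exceeds the minimum number of edges by a constant factor.

The main contribution of this paper is to show that, for evenly spread nodes in a cube, minimality costs only a constant factor. Every network of range $R$ with edge set $E$ satisfies $\lambda\le CR^2|E|/n$. We attain this order with exactly $f_d(n)$ unweighted edges and bounded degrees. It suffices that the cells of a grid, of side a small multiple of $R$, contain comparable numbers of nodes, and that these numbers are at least a large multiple of $\log n$. For random nodes, this covers all ranges down to a constant multiple of the connectivity radius.

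The proof starts from a well-conditioned network with long edges and subdivides them. Collinear subdivision appears in the edge-splitting argument of [1], and its effect on the ordinary Laplacian is estimated in [8]. Here the given nodes need not be collinear, and each new node also has an uncontrolled motion along the edge. We therefore replace each long edge by a sequence of slender rigid trusses, as is done in hierarchical structures [10], and tie the joints between the trusses to other long edges. One choice of truss length controls both the deformation inside a truss and the misalignment between trusses.

## II. Preliminaries

### A. Notations of Networks

A network $(G,p)$ consists of an undirected graph $G=(V,E)$ and positions $p_i\in\mathbb R^d$, where $d\ge2$. Adjacent nodes have different positions. In auxiliary networks, nonadjacent nodes may coincide. The network has *range* $R$ if no edge is longer than $R$. The bearing of an edge is $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. For a unit vector $g$, put $P_g=I-gg^T$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$.

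We write $X\lesssim Y$ or $X=O(Y)$ when the implied constant depends only on $d$. Any further dependence is shown by subscripts. We use the following Chernoff bound [13, Thm. 4.4]: a sum $X$ of independent indicator variables satisfies
$$
\Pr(X\ge t)\le 2^{-t}\qquad\text{for } t\ge 6\,\mathbb E X. \tag{1}
$$

### B. Bearing Laplacian and Rigidity Eigenvalue

The bearing Laplacian $\mathcal B$ is the symmetric matrix of the *energy*
$$
W(x)=x^T\mathcal Bx=\sum_{\{i,j\}\in E}\|P_{g_{ij}}(x_i-x_j)\|^2,\qquad x_i\in\mathbb R^d .
$$
Let $\mathcal T$ be the $(d+1)$-dimensional space of *trivial motions* $\xi(q)=a+sq$, with $a\in\mathbb R^d$ and $s\in\mathbb R$. Subtracting $\xi(p_i)$ from every $x_i$ leaves $W$ unchanged.

The *rigidity eigenvalue* $\lambda=\lambda(G,p)$ is the $(d+2)$th smallest eigenvalue of $\mathcal B$. Equivalently, it is the largest number such that
$$
W(x)\ge\lambda\min_{\xi\in\mathcal T}\sum_{i\in V}\|x_i-\xi(p_i)\|^2\quad\text{for all }x. \tag{2}
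$$
It is invariant under similarities of $\mathbb R^d$. The network is (infinitesimally) bearing rigid exactly when $\lambda>0$ [2]. Each edge contributes rank $d-1$, so rigidity requires at least $f_d(|V|)$ edges.

Suppose that all degrees are at most $\Delta$ and that each bearing changes by at most $\theta$. Then $\mathcal B$ changes by $O(\Delta\theta)$ in operator norm. By Weyl's inequality, the new eigenvalue $\lambda'$ satisfies
$$
|\lambda'-\lambda|\lesssim\Delta\theta. \tag{3}
$$

## III. Rigidity Under a Limited Sensing Range

This section specifies the configurations under study and bounds the rigidity that any choice of edges can provide.

**Definition 1 (Uniform Configurations).** Let $1/h$ be a positive integer and let $\Lambda\ge1$. Partition $[0,1]^d$ into cubic cells of side $h$. A configuration of $n$ distinct points in $[0,1]^d$ is *$(h,\Lambda)$-uniform* if every cell contains between $nh^d/\Lambda$ and $\Lambda nh^d$ points.

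The positions inside a cell are arbitrary. In particular, no genericity is assumed.

**Theorem 1 (Upper Bound).** *For every $d\ge2$ and $\Lambda\ge1$ there are $c,C>0$ with the following property. If $p$ is $(h,\Lambda)$-uniform with $h\le c$, then every network $(G,p)$ of range $R$ satisfies*
$$
\lambda(G,p)\le CR^2\,\frac{|E|}{n}.
$$

*Proof.* Take $x_i=(\mathbf e_2^Tp_i)\mathbf e_1$, so that $W(x)\le R^2|E|$. For $\xi(q)=a+sq$, the first coordinate of $x_i-\xi(p_i)$ is the value at $p_i$ of the affine function $q_2-sq_1-a_1$. Its gradient has norm at least one. Its absolute value is therefore below $\tau$ only in a slab of width at most $2\tau$, which contains $O(\Lambda(\tau+h)n)$ nodes. For small enough $\tau$ and $c$, this is at most $n/2$. The minimum in (2) is then at least $\tau^2n/2$. ∎

## IV. Construction of Order-Optimal Minimal Networks

Our main result attains the order in Theorem 1 with the fewest possible edges.

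**Theorem 2 (Order-Optimal Minimal Networks).** *For every $d\ge2$ and $\Lambda\ge1$ there are $c,C>0$ with the following property. Let $p$ be an $(h,\Lambda)$-uniform configuration of $n$ points, where $h\le c$ and $nh^d\ge C\log n$. Then there is a graph $G$ on all $n$ points such that*

1. *$G$ has exactly $f_d(n)$ edges and maximum degree at most $C$;*
2. *$(G,p)$ has range $Ch$;*
3. *$\lambda(G,p)\ge ch^2$.*

The proof occupies Section V. For $d=2$, the graph is rigid with $2n-3$ edges and hence is Laman [1]. Rotating every $x_i$ by a right angle turns $W$ into the energy of a bar framework, so the theorem also holds for isostatic planar trusses.

**Corollary 1 (Random Networks).** *Fix $d\ge2$ and $\Lambda\ge1$. Draw $n$ points independently from a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$. There are $c,C>0$, depending only on $d$ and $\Lambda$, such that with probability tending to one the following holds simultaneously for all $R$ with*
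$$
C(\log n/n)^{1/d}\le R\le1 .
$$
*Some network of range $R$ on these points has $f_d(n)$ edges, maximum degree at most $C$, and $\lambda\ge cR^2$. Its ratio $\lambda/|E|$ is at least $c$ times that of any network of range $R$ on the same points.*

*Proof.* Let $C'$ be large. By the multiplicative Chernoff bounds and a union bound, with probability tending to one the points are $(1/L,2\Lambda)$-uniform for every positive integer $L$ with $n/L^d\ge C'\log n$. Apply Theorem 2 with $1/h=\lceil C'/R\rceil$. The last assertion follows from Theorem 1 and $f_d(n)\le2n$. ∎

The lower limit on $R$ has the correct order. Below a small multiple of $(\log n/n)^{1/d}$, some node has no neighbor within range with high probability [11].

**Corollary 2 (Bounded First-Order Error Amplification).** *In the networks of Theorem 2, let $\delta g_{ij}$ be the first-order change of $g_{ij}$ under a displacement $x$. Then*
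$$
\min_{\xi\in\mathcal T}\frac1n\sum_i\|x_i-\xi(p_i)\|^2\ \lesssim_\Lambda\ \frac1{|E|}\sum_{\{i,j\}\in E}\|\delta g_{ij}\|^2 .
$$

*Proof.* Since $\delta g_{ij}=P_{g_{ij}}(x_j-x_i)/\|p_j-p_i\|$, we have $W(x)\le C^2h^2\sum\|\delta g_{ij}\|^2$. Now use (2), $\lambda\ge ch^2$, and $|E|\le2n$. ∎

Thus, to first order, the ratio of position error to bearing error is bounded independently of the number of nodes and of the number of hops across the network.

## V. Proof of the Main Results

Lemma 1 describes the elementary operations. Lemmas 2–4 build a network with long, evenly distributed edges. Lemma 5 will be used to attach leftover nodes. We then prove Theorem 2 by replacing the long edges with short ones.

Call a path with $t\le d$ edges *$\eta$-independent* if its bearings span a parallelepiped of $t$-dimensional volume at least $\eta>0$.

**Lemma 1 (Independent Paths).** *Let $0,1,\dots,t$ be an $\eta$-independent path with energy $W_0$.*

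*(a) We have $\sum_j\|x_j\|^2\lesssim_\eta\|x_0\|^2+\|x_t\|^2+W_0(x)$.*

*(b) If a unit vector $\nu$ is orthogonal to all its bearings, then $|\nu^T(x_t-x_0)|^2\le dW_0(x)$.*

*(c) Attach $\eta$-independent paths with new, disjoint interiors to a network with rigidity eigenvalue $\lambda$. If each old node is an end of at most $M$ paths, the new eigenvalue is $\gtrsim_{\eta,M}\min\{\lambda,1\}$.*

*Proof.* Write $x_j-x_{j-1}=\tau_jg_j+r_j$ with $r_j\perp g_j$, so that $W_0=\sum\|r_j\|^2$. Then
$$
\sum_j\tau_jg_j=x_t-x_0-\sum_jr_j .
$$
Independence bounds the $\tau_j$ in terms of the right side, which gives (a). Taking the inner product with $\nu$ gives (b). For (c), subtract the trivial motion that is optimal in (2) for the old network, and sum (a) over the paths. ∎

An attached independent path is called an *ear* if it has $d$ edges and a *link* if it has $d-1$ edges. The nodes of a link span a hyperplane. In the plane, adding an ear is the Henneberg vertex addition, and a link is one edge.

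Call a graph *tight* if $d|V|-(d-1)|E|=d+1$. The quantity $d|V|-(d-1)|E|$ is unchanged by an ear, decreases by one with a link, and increases by one when an edge is subdivided.

**Lemma 2 (Averaging Networks).** *For every $N\ge1$ there is a directed acyclic graph on a set $U$, with $N\le|U|\lesssim N$, having the following properties. Every vertex $v$ except one root $o$ has two parents $v',v''$, possibly equal. Every vertex is a parent $O(1)$ times. For all vectors $y_v$ in a Euclidean space,*
$$
\min_\zeta\sum_{v\in U}\|y_v-\zeta\|^2\lesssim\sum_{v\ne o}\Big\|y_v-\frac{y_{v'}+y_{v''}}2\Big\|^2 . \tag{4}
$$

*Proof.* It suffices to treat scalars. For each $j\ge0$, the Margulis–Gabber–Galil construction gives an $8$-regular multigraph on $4^j$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [12, Sec. 8]. Let $M_j$ be the twelfth power of its random-walk matrix. It is symmetric and stochastic, its entries are multiples of $2^{-36}$, and its norm on vectors of sum zero is at most $1/4$.

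Form $A_j$ by repeating each row of $M_{j-1}$ four times. Then $A_j\mathbf 1=\mathbf 1$, and $A_j$ maps vectors of sum zero to vectors of sum zero with norm at most $1/2$.

Take layers of sizes $4^0,\dots,4^J$, where $J\ge0$ is least with $4^J\ge N$. Write the values on layer $j$ as $y_j=\mu_j\mathbf 1+z_j$ with $z_j\perp\mathbf 1$. Put
$$
r_j=y_j-A_jy_{j-1},\qquad t_j=2^j|\mu_j-\mu_J| .
$$
The decomposition $r_j=(\mu_j-\mu_{j-1})\mathbf 1+(z_j-A_jz_{j-1})$ is orthogonal. Hence
$$
\|z_j\|\le\tfrac12\|z_{j-1}\|+\|r_j\|,\qquad t_{j-1}\le\tfrac12t_j+\tfrac12\|r_j\| .
$$
Since $z_0=0$ and $t_J=0$, the triangle inequality in $\ell^2$ gives
$$
\sum_j\|y_j-\mu_J\mathbf 1\|^2=\sum_j(\|z_j\|^2+t_j^2)\le5\sum_j\|r_j\|^2 . \tag{5}
$$

Each row of $A_j$ averages $2^{36}$ entries of layer $j-1$, counted with repetition. Implement this average by a complete binary tree whose output is the corresponding vertex of layer $j$. This defines $U$, with layer $0$ as its root. Each entry of $r_j$ is a bounded linear combination of the differences on the right of (4) within one tree. Each intermediate value in that tree is an average of its inputs plus such a combination. Thus (5) implies (4). ∎

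**Lemma 3 (A Core with Finitely Many Positions).** *There is a finite set $Z\subset[1/3,2/3]^d$, containing the vertices of a fixed $d$-simplex, with the following property. For every $N\ge1$ there is a tight network with $O(N)$ nodes, all located in $Z$, with degrees $O(1)$ and $\lambda\gtrsim1$. At least $N$ nodes lie at each vertex of the simplex.*

*Proof.* A linear functional on $\mathcal T$ has the form $\phi(\xi)=\nu^Ta+\beta s$. If $\nu\ne0$, then $\phi(\xi)=\nu^T\xi(q)$ for every $q$ in the hyperplane $\nu^Tq=\beta$.

Choose a basis $\phi_0,\dots,\phi_d$ of such functionals, indexed modulo $d+1$, and put $\|\xi\|^2=\sum\phi_i(\xi)^2$. For small $\varepsilon>0$, the functionals $\phi_i\pm\varepsilon\phi_{i+1}$ also have $\nu\ne0$. For each of these $3(d+1)$ functionals, fix a link spanning its hyperplane.

Fix a tight rigid network, called a *body*, that has a node at each end of these links and at each vertex of a simplex. To obtain one, start with an edge whose line avoids the required points, and add an ear through each of them.

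Take $U$ from Lemma 2. Use one copy of the body for each $v\in U$, and further copies $(v,0),\dots,(v,d)$ for each $v\ne o$. Join $(v,i)$

- to $v$ by the link of $\phi_i$;
- to $v'$ by the link of $\phi_i+\varepsilon\phi_{i+1}$;
- to $v''$ by the link of $\phi_i-\varepsilon\phi_{i+1}$;
- to $v'$ by the links of $\phi_j$ for all $j\notin\{i,i+1\}$.

Each $v\ne o$ contributes $d+2$ bodies and $(d+1)(d+2)$ links. The network is therefore tight, and its degrees are bounded.

Given $x$, let $\xi_b$ be the optimal trivial motion in (2) for body $b$. The squared deviations from these motions sum to $O_\varepsilon(W)$. To a link of $\phi$ between $b$ and $b'$, assign the *defect* $\phi(\xi_b-\xi_{b'})$. By Lemma 1(b), the squared defects also sum to $O_\varepsilon(W)$.

Eliminating $\xi_{(v,i)}$ from its first three links gives
$$
\phi_i\Big(\xi_v-\frac{\xi_{v'}+\xi_{v''}}2\Big)=\frac\varepsilon2\,\phi_{i+1}(\xi_{v'}-\xi_{v''})+\rho_{v,i},
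$$
where $\rho_{v,i}$ is a combination of three defects with coefficients of absolute value at most one. Let $\zeta$ minimize $S=\sum_{v\in U}\|\xi_v-\zeta\|^2$. By (4),
$$
S\lesssim\varepsilon^2S+O_\varepsilon(W).
$$
Fix $\varepsilon$, depending only on $d$, so small that the first term can be absorbed. Then $S\lesssim W$.

The $d+1$ functionals joining $(v,i)$ to $v'$ and $v''$ form a basis. Consequently, $\sum_b\|\xi_b-\zeta\|^2\lesssim W$, where the sum is now over all bodies. This bounds $\sum\|x_i-\zeta(p_i)\|^2$ over the nodes of the bodies, and Lemma 1(a) extends the bound to the interiors of the links. Thus $\lambda\gtrsim1$. Finally, translate and scale the finitely many positions into $[1/3,2/3]^d$. ∎

A *row* of a grid is a maximal line of cells parallel to $\mathbf e_1$ or to $\mathbf e_2$.

**Lemma 4 (Frames).** *Let $L$ be a sufficiently large integer and let $k\ge\log L$ be an integer. There is a tight network in $[0,L]^d$ such that*

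*(a) its degrees are $O(1)$, its edges have length $\gtrsim L$, and $\lambda\gtrsim1$;*

*(b) every unit cell meets $O(k)$ edges;*

*(c) every row has $k$ edges, called rails, that run along its axis from one face of the cube to the opposite face.*

*Proof.* Work in the unit cube with cells of side $h=1/L$. Start with Lemma 3 for $N=2kL^{d-1}$, the number of rails.

Consider a rail with ends $a,b$. Some $d$ vertices $z_1,\dots,z_d$ of the fixed simplex form, together with $a$, a simplex of volume $\gtrsim1$. Likewise, some $d-1$ of its vertices $z'_1,\dots,z'_{d-1}$ form such a simplex with $a,b$. Both claims follow from basis exchange and compactness, since $\|a-b\|=1$.

Add an ear with positions $z_1,a,z_2,\dots,z_d$ and both ends in the core. Then add an ear with positions $a,b,z'_1,\dots,z'_{d-1}$, starting at the new node $a$ and ending in the core. Do this for every rail, using each core node $O(1)$ times. The network remains tight, and two applications of Lemma 1(c) give $\lambda\gtrsim1$.

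Move every node located in $Z$, independently, to a uniform point in the ball of radius $\delta$ about its position. For a small $\delta=\delta(d)$, these nodes remain in $[1/4,3/4]^d$, and (a) holds for every outcome by (3). The rails do not move.

It remains to obtain (b). Fix a cell $Q$. It meets $2k$ rails. The other edges are of two kinds.

Suppose first that both ends of an edge are random. One of their two balls is at distance $\gtrsim1$ from $Q$. Condition on that end. For the edge to meet $Q$, the other end must lie in a cone of aperture $O(h)$, which has probability $O(h^{d-1})$. There are $O(kh^{1-d})$ such edges.

Suppose next that the edge joins a rail end $a$ on a face $F$ to a random end. Put $t=h+\operatorname{dist}(Q,F)$. The random end is at distance at least $1/4$ from $F$, so the edge can meet $Q$ only if $\operatorname{dist}(a,Q)\lesssim t$. This leaves $O(k(t/h)^{d-1})$ edges. Since $\operatorname{dist}(a,Q)\ge t-h$, each meets $Q$ with probability $O((h/t)^{d-1})$.

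The expected number of edges meeting $Q$ is therefore $O(k)$. Split the edges into $O(1)$ matchings. Within a matching, the events of meeting $Q$ are independent. Since $k\ge\log L$, inequality (1) and a union bound over the $L^d$ cells give (b) for some outcome. ∎

Call a set $\{q_1,\dots,q_j\}$ *good* if $q_2-q_1,\dots,q_j-q_1$ span a parallelepiped of $(j-1)$-dimensional volume at least one. This does not depend on the order of the points. A single point is good. A good set stays good when we add a point at distance at least one from its affine hull.

The next proof uses a switching argument of the type introduced by Daykin and Häggkvist [14].

**Lemma 5 (Local Grouping).** *Let $m\ge1$, and suppose that every unit cell of $[0,L]^d$ contains between $m/(2\Lambda)$ and $\Lambda m$ points of a set $S$. If $L$ is large in terms of $d$ and $\Lambda$, then $S$ can be partitioned into good sets of diameter $O_\Lambda(1)$. All of them have $d-1$ points, except for at most one smaller set.*

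*Proof.* Put $s=d-1$. The case $s=1$ is trivial. Otherwise, let $D$ be a large integer. Divide the cube into a grid of boxes with integer side lengths between $D$ and $2D$, ordered so that consecutive boxes are adjacent. Each box contains at least $D^dm/(2\Lambda)$ points. Only $O(\Lambda D^{d-1}m)$ of them lie within distance one of any given hyperplane.

From the first box, greedily remove a good set of $|S|\bmod s$ points. Then pass fewer than $s$ of each box's own points to the next box, so that every count becomes divisible by $s$. Each resulting set $S'$ has diameter $O(D)$. Only a fraction $O(\Lambda^2/D)$ of its points lie within distance one of any hyperplane. Therefore, among the $s$-tuples from $S'$ with one prescribed entry, at most $O(\Lambda^2/D)|S'|^{s-1}$ are not good.

Partition $S'$ into ordered $s$-tuples with as few bad tuples as possible. Suppose that $\tau_0$ is bad. Choose distinct other tuples $\tau_1,\dots,\tau_{s-1}$ uniformly at random. For each $j$ modulo $s$, form the tuple whose $i$th entry is the $i$th entry of $\tau_{i+j}$, with indices modulo $s$.

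These new tuples cover the same points as $\tau_0,\dots,\tau_{s-1}$. Each has one prescribed entry from $\tau_0$, and its remaining entries are uniform over at least $(|S'|/2s)^{s-1}$ possibilities. It is therefore bad with probability $O(\Lambda^2/D)$, which is less than $1/s$ for large $D$. For some choice, all $s$ new tuples are good. This contradicts minimality. ∎

**Proof of Theorem 2.** Scale by $L=1/h$, so that the cells are unit cubes in $[0,L]^d$, and put $m=nh^d$. We will choose a large integer $K$ depending only on $d$, and then a small $\alpha>0$ depending on $d,K,\Lambda$. Set
$$
k=\lfloor\alpha m\rfloor,\qquad \ell=\lceil K\sqrt L\,\rceil .
$$
The hypotheses allow us to assume that $k\ge\log L$ and that $L$ is as large as needed in terms of $d,K,\Lambda$. Implied constants without a subscript do not depend on $K$.

*Step 1: The frame.* Remove a boundary layer of cells whose width is a sufficiently large constant multiple of $K$. Apply Lemma 4 to the remaining *inner cube*. Each cell contains $O(k)$ frame nodes. For small $\alpha$, we can move them to distinct given points in their own cells. The bearings change by $O(1/L)$, so $\lambda\gtrsim1$ still holds by (3).

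From now on, *the frame* means this moved network. Every cell still meets $O(k)$ of its edges, and every rail stays within $O(1)$ of the axis of its row. For a frame edge $e$, let $g_e$ be its bearing and put $P_e=P_{g_e}$.

Each further node created in Steps 2 and 3 first receives an *ideal position*. At the end of Step 3, it is moved to a given point in the same cell, hence by at most $\sqrt d$.

*Step 2: Spines and joints.* Subdivide each frame edge $e$ into $N_e$ equal pieces of length between $K$ and $2K$. Call the resulting path its *spine*, and number its nodes $0,\dots,N_e$. For large $L$ we have $10\ell\le N_e\lesssim L$.

For each $i\ge1$ with $(2i+1)\ell\le N_e$, choose one *inner joint* from
$$
\{(2i-1)\ell,\dots,2i\ell-1\}.
$$
The two ends of the spine are also called joints. The joints divide the spine into $O(L/\ell)$ *spans*, each having between $\ell$ and $4\ell$ edges.

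We can make these choices so that
$$
\text{any }10K\ell\text{ consecutive cells of a row contain }O(Kk)\text{ inner joints.} \tag{6}
$$
Indeed, choose the inner joints uniformly and independently. Such a set of cells contains $O(K\ell k)$ ideal spine positions, so the expected number of inner joints in it is $O(Kk)$. There are $O(L^d)$ such sets. Now apply (1) and $k\ge\log L$.

*Step 3: Stiffeners and pins.* Each subdivision has raised $d|V|-(d-1)|E|$ by one. We compensate with one link for each interior spine node.

Consider first the model path with positions $-\mathbf e_1,0,\mathbf e_1$. Attach an ear to $-\mathbf e_1$ and $0$, and let $y$ be an interior node of that ear. Join $y$ to $\mathbf e_1$ by a link whose hyperplane avoids $0$. This link, followed by the edge from $\mathbf e_1$ to $0$, is a second ear. The resulting fixed network is therefore rigid. Call it a *stiffener*.

At each spine node $j$ that is not a joint, place a similar copy of the stiffener on $j-1,j,j+1$, using the two existing spine edges.

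Consider next an inner joint $a$ of a frame edge $e$, with ideal position $z$. Choose $i\in\{1,2\}$ with $|g_e^T\mathbf e_i|\le1/\sqrt2$, and assign $a$ to the row through $z$ parallel to $\mathbf e_i$. In each row, order the assigned joints along the row and distribute them cyclically among its $k$ rails.

Let $e'$ be the rail given to $a$. It passes within $O(1)$ of $z$. Choose a node $a'$ of its spine whose ideal position is at distance between $K$ and $4K$ from $z$. Let $u_1,\dots,u_{d-2}$ be an orthonormal basis of $\{g_e,g_{e'}\}^\perp$. Join $a$ to $a'$ by a link whose interior nodes have ideal positions
$$
z+Ku_1,\ \dots,\ z+Ku_{d-2}.
$$
Call this link the *pin* of $a$. A span has length at most $8K\ell$, so (6) and the cyclic assignment show that
$$
\text{every span receives }O(K)\text{ pins.} \tag{7}
$$

All ideal positions lie in $[0,L]^d$, by the choice of the boundary layer. Each is within $O(K)$ of the spine node for which it was created, and each spine node creates $O(1)$ of them. Hence each cell contains $O_K(k)$ nodes, including frame nodes. Choose $\alpha$ so that this number is at most $m/(2\Lambda)$. Move the new nodes to distinct unused given points in their cells.

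Call the resulting network the *backbone*. It is tight, and its degrees and edge lengths are $O(K)$. For large $K$, every stiffener has rigidity eigenvalue $\gtrsim1$, by (3).

After translation and division by $K$, the nodes of a pin are within $O(1/K)$ of
$$
0,\ u_1,\ \dots,\ u_{d-2},\ \tau g_{e'}\qquad(1\le|\tau|\le4).
$$
Thus every pin is $\eta$-independent with $\eta\gtrsim1$, and the unit normal $\nu$ of its hyperplane satisfies
$$
|\nu^Tg_e|\ge\tfrac12,\qquad|\nu^Tg_{e'}|\lesssim1/K . \tag{8}
$$

*Step 4: Estimates along a spine.* Let $x$ be a displacement of the backbone, with energy $W$. By (2) for the frame, we may subtract a trivial motion so that
$$
\sum_{u\text{ in the frame}}\|x_u\|^2\lesssim\sum_{e=\{u,v\}\text{ in the frame}}\|P_e(x_u-x_v)\|^2 . \tag{9}
$$

On the spine of $e$, write
$$
x_j-x_{j-1}=s_j(p_j-p_{j-1})+r_j,\qquad r_j\perp p_j-p_{j-1}, \tag{10}
$$
where the $p_j$ are the actual positions. Then $\|r_j\|^2$ is the energy of that edge.

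If $j$ is not a joint, apply (2) to its stiffener. Both $s_j$ and $s_{j+1}$ differ from the scaling rate of the optimal trivial motion by $O(\sqrt{W_j})$, where $W_j$ is the energy of the stiffener. Hence $|s_{j+1}-s_j|^2\lesssim W_j$.

For a span $\sigma$ with ends $a<b$, define
$$
X_\sigma=\|x_a\|+\|x_b\|,\qquad
\epsilon_\sigma=\sum_{a<j\le b}\|r_j\|+\sum_{a<j<b}|s_{j+1}-s_j| .
$$
Put $J=\sum_\sigma X_\sigma^2$, summed over all spans of all spines. Each edge belongs to at most two stiffeners, so the Cauchy–Schwarz inequality gives
$$
\sum_\sigma\epsilon_\sigma^2\lesssim\ell W . \tag{11}
$$

Within $\sigma$, any two rates $s_i$ differ by at most $\epsilon_\sigma$. Summing (10) therefore gives, for $a<i\le b$ and $a\le j\le b$,
$$
x_j-x_a=s_i(p_j-p_a)+O(K\ell\epsilon_\sigma).
$$
We have $\|p_b-p_a\|\gtrsim K\ell$ and $\|p_j-p_a\|\lesssim K\ell$. Taking first $j=b$, and then general $j$, yields
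$$
|s_i|\lesssim\frac{X_\sigma}{K\ell}+\epsilon_\sigma,\qquad
\|x_j\|\lesssim X_\sigma+K\ell\epsilon_\sigma . \tag{12}
$$

The component orthogonal to $e$ obeys a much stronger estimate. Put $w_j=P_e(p_j-p_0)$. The ideal spine lies on $e$, so $\|w_j\|\le\sqrt d$. Applying $P_e$ to (10) and summing by parts gives, for $a<j\le b$,
$$
P_e(x_j-x_a)=s_jw_j-s_{a+1}w_a-\sum_{a<i<j}(s_{i+1}-s_i)w_i+\sum_{a<i\le j}P_er_i .
$$
By (12),
$$
\|P_e(x_j-x_a)\|\lesssim\frac{X_\sigma}{\ell}+\epsilon_\sigma . \tag{13}
$$

Sum (13) over the $O(L/\ell)$ spans of a spine, use Cauchy–Schwarz, and then sum over the frame edges. With (11), this gives
$$
\sum_e\max_j\|P_e(x_j-x_0)\|^2\lesssim Y,\qquad\text{where }Y=\frac{L}{\ell^3}J+LW .
$$
The values $j=N_e$ bound the right side of (9). Since the frame has bounded degrees,
$$
\sum_{u\text{ in the frame}}\|x_u\|^2+\sum_e\max_j\|P_ex_j\|^2\lesssim Y . \tag{14}
$$

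*Step 5: Closing the estimate.* Let an inner joint $a$ of $e$ be pinned to a node $a'$ in a span $\sigma'$ of $e'$. Write $W_a$ for the energy of this pin. By (8), Lemma 1(b), and (12),
$$
\begin{aligned}
\|x_a\|&\lesssim\|P_ex_a\|+|\nu^Tx_a|\\
&\lesssim\|P_ex_a\|+\|P_{e'}x_{a'}\|+\frac{\|x_{a'}\|}K+\sqrt{W_a}\\
&\lesssim\|P_ex_a\|+\|P_{e'}x_{a'}\|+\frac{X_{\sigma'}}K+\ell\epsilon_{\sigma'}+\sqrt{W_a}.
\end{aligned}
$$

Square and sum over the inner joints. Each spine has $O(L/\ell)$ joints. By (7), each span receives $O(K)$ pins, and each rail receives $O(KL/\ell)$. The remaining joints are frame nodes and are covered by (14). Using (11) and (14), we obtain
$$
J\lesssim\frac{KL}{\ell}Y+\frac JK+K\ell^3W
=\Big(\frac{KL^2}{\ell^4}+\frac1K\Big)J+K\Big(\frac{L^2}{\ell}+\ell^3\Big)W . \tag{15}
$$

Our choice of $\ell$ gives $KL^2/\ell^4\le K^{-3}$. The implied constant in (15) depends only on $d$. We may therefore fix $K$ so large that the terms containing $J$ on the right are absorbed. It follows that $J\lesssim_KL^{3/2}W$. By (11) and (12),
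$$
\sum_{j\text{ on a spine}}\|x_j\|^2\lesssim\ell J+K^2\ell^4W\lesssim_KL^2W .
$$

All other backbone nodes are interior nodes of the ears and links added in Step 3. These paths are $\eta$-independent with $\eta\gtrsim1$, and the degrees are $O(K)$. Applying Lemma 1(a), first to the ears and then to the links, extends the last bound to every node. By (2), the backbone has rigidity eigenvalue $\gtrsim_KL^{-2}$.

*Step 6: The remaining nodes.* Every cell still contains at least $m/(2\Lambda)$ unused points. Partition them by Lemma 5.

Let $\{v_1,\dots,v_j\}$ be one of the groups, so that $j\le d-1$. There is a cell of the inner cube within $O(K)$ of $v_1$ and at distance at least $4K$ from the affine hull of the group. The $k$ rails of a row through that cell supply $k$ distinct interior spine nodes within $3K$ of it. Among these, choose a node $u$ that has been used least often in this step.

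The affine hull of $u,v_1,\dots,v_j$ is still a proper subspace. Repeat the selection with this hull to obtain a spine node $w$, and add the path $u,v_1,\dots,v_j,w$. Its nodes form a good set of diameter $O_{K,\Lambda}(1)$. The path is therefore $\eta$-independent with $\eta\gtrsim_{K,\Lambda}1$.

Only $O_{K,\Lambda}(m)$ groups are close enough to use any one set of $k$ candidates. Since we always choose a least used candidate, each spine node is chosen $O_{K,\Lambda}(1+m/k)$ times. This is bounded in terms of $d$ and $\Lambda$. By Lemma 1(c), the final network has $\lambda\gtrsim_{K,\Lambda}L^{-2}$. Its degrees and edge lengths are bounded in terms of $d$ and $\Lambda$.

Groups of size $d-1$ give ears and preserve tightness. A tight graph on $n_0$ nodes has $n_0\equiv2\pmod{d-1}$ and exactly $f_d(n_0)$ edges. A final smaller group of size $j$ adds $j+1=f_d(n_0+j)-f_d(n_0)$ edges. The total is thus $f_d(n)$. No edge has been added twice, since deleting a duplicate would leave a rigid network with fewer than $f_d(n)$ edges. Scaling back by $h=1/L$ completes the proof. ∎

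## VI. Discussion

Inequality (15) explains why the construction works at such short ranges. A span with $\ell$ edges may deform internally, which contributes $\ell^4W$ to the final estimate. This requires $\ell$ to be at most of order $\sqrt L$. The nodes are also displaced from the straight frame edges, which produces the feedback term $L^2J/\ell^4$. This requires $\ell$ to be at least of order $\sqrt L$. Both requirements are met by a large constant multiple of $\sqrt L$, so no logarithmic factor is lost in the eigenvalue.

The theorems determine the order of the optimal eigenvalue. The constants in the proof, including the degree bound, are far from practical. The graph is also selected after the positions are known, and no lower bound is claimed for an arbitrary Laman graph.

Several questions remain. The assumption $nh^d\ge C\log n$ enters only through Lemma 4 and (6). It has the necessary order for random nodes, but it may be avoidable for lattices. It would also be useful to determine the smallest possible degree bound, and to decide whether Theorem 2 has an analogue for distance constraints in dimension three and higher.

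## References

[1] S. Zhao, Z. Sun, D. Zelazo, M.-H. Trinh, and H.-S. Ahn, "Laman graphs are generically bearing rigid in arbitrary dimensions," in *Proc. IEEE Conference on Decision and Control*, 2017. arXiv:1703.04035.

[2] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

[3] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemporary Mathematics, vol. 197, 1996.

[4] M. H. Trinh, Q. Van Tran, and H.-S. Ahn, "Minimal and redundant bearing rigidity: Conditions and applications," *IEEE Transactions on Automatic Control*, vol. 65, 2020.

[5] E. Schoof, A. Chapman, and M. Mesbahi, "Weighted bearing-compass dynamics: Edge and leader selection," *IEEE Transactions on Network Science and Engineering*, vol. 5, 2018.

[6] G. Zhu and J. Hu, "Stiffness matrix and quantitative measure of formation rigidity," in *Proc. IEEE Conference on Decision and Control*, 2009.

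[7] T. Jordán and S. Tanigawa, "Rigidity of random subgraphs and eigenvalues of stiffness matrices," *SIAM Journal on Discrete Mathematics*, vol. 36, 2022.

[8] A. Lew, E. Nevo, Y. Peled, and O. E. Raz, "Rigidity expander graphs," *Combinatorica*, vol. 45, 2025. arXiv:2304.01306.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, 2012.

[10] R. Lakes, "Materials with structural hierarchy," *Nature*, vol. 361, 1993.

[11] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[12] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.

[13] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.

[14] D. E. Daykin and R. Häggkvist, "Degrees giving independent edges in a hypergraph," *Bulletin of the Australian Mathematical Society*, vol. 23, 1981.
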